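\documentclass[journal,final,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ub}{\underline{b}}
\newcommand{\sq}{|\cdot|^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\allowdisplaybreaks

\begin{document}
\title{Peer-to-peer negotiation in linear-quadratic meshed networks: convergence, loop flows, and $8/9$-optimality among smooth mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prosumers that negotiate the pricing policies of a predictive controller have a reason to misstate their flexibility. We determine what such a negotiation achieves when costs are quadratic and network constraints are linear equalities, as for small deviations from a schedule with a fixed set of congested lines. The topology and the horizon are arbitrary. Best replies converge to the same equilibrium from all finite, strictly concave quadratic policies. For every forecast, and to leading order, this equilibrium obtains at least $8/9$ of the gains of every truthful, voluntary mechanism that pays the utility's bill and is differentiable at the schedule. The constant is sharp. The trades that survive form a subspace given by a dimension count, and no such mechanism trades outside it to first order. In a single period, the negotiated trade vanishes exactly when the prosumers split into two groups neither of which can trade on its own. Loop flows can cause this in arbitrarily large networks. For martingale forecasts, we give a truthful shrinking horizon controller that balances the budget in expectation and retains the factor $8/9$ against linear rules with the same properties.
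\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{atteries} and renewable sources increasingly belong to consumers. These prosumers could absorb each other's forecast errors by trading, but only the owner of a battery knows what a trade is worth to it. A controller for such a network must therefore optimise costs that the participants choose to declare, and its performance depends on their incentives as well as on the physics.

Baldivieso Monasterios \emph{et al.}~\cite{source} propose an architecture for this setting. Prosumers negotiate the curvature of piecewise quadratic pricing policies by best replies, and the agreed policies enter the cost of a predictive controller. Their analysis of the market concerns the existence of an equilibrium. It does not determine whether best replies reach one, or how good the outcome is. They also observe that perfect forecasts leave 147 of 447 simulated units worse off, and they leave the effect of loop flows open.

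Games in which the actions are pricing functions go back to supply and demand function equilibria~\cite{KM,Kyle}. Transmission constraints are studied in~\cite{Wilson,HP}, and energy sharing with a prescribed slope in~\cite{CZLW}. For quadratic costs and one good, a linear equilibrium with trade needs three traders~\cite{Kyle}. Malamud and Rostek~\cite{MR} treat overlapping exchanges through a monotone iteration on price impacts, and Bizzarri~\cite{Biz} obtains a unique linear equilibrium for production networks. The closest convergence result is due to Anthropelos and Kardaras~\cite{AK}. When each trader has access to a subset of the goods, they prove existence, uniqueness and convergence provided that each good has three traders. They also find that restricting access can raise welfare. A meshed network does not separate into goods in this way, and counting traders no longer decides whether trade takes place.

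A second question is whether another market would do better. Private information generally prevents efficient trade~\cite{MS,HR}. Constant approximation guarantees are available when the designer knows the distribution of values, see for example~\cite{BCWWX}. Without that knowledge, and for one good, truthful mechanisms are related to auctions with quadratic surcharges or subsidies in~\cite{AS,CZ}, and~\cite{AS} gives tight bounds for large markets. We know of no earlier comparison that is sharp, holds for every forecast, and covers arbitrary linear constraints.

This paper answers both questions in the linear-quadratic model. We keep the architecture of~\cite{source}, but the game is different: in place of its revenue sharing functional, each prosumer maximises its own value less its payment at nodal prices. The contributions are as follows.
\begin{itemize}
\item Best replies converge on every network, in any order in which everyone keeps updating. The limiting curvatures do not depend on the forecasts (Theorem~\ref{thm:conv}).
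\item The surviving trades form the smallest feasible subspace $Z$ that maximises $2\dim Z-\sum_i\dim Z_i$, where $Z_i$ is its projection on prosumer $i$. This integer equals a weighted trace of the closed-loop gain (Theorem~\ref{thm:index}). For one period it has a combinatorial form that shows the effect of loop flows (Section~\ref{sec:loops}).
\item No truthful, voluntary and deficit-free mechanism that is differentiable at the schedule beats the negotiation by more than a factor $9/8$, to leading order, at any forecast (Theorem~\ref{thm:opt}). This is the main result. The factor cannot be improved (Proposition~\ref{prop:sharp}).
\item For martingale forecasts, a shrinking horizon controller is truthful and retains the guarantee in expectation against linear rules. Better forecasts can cost it at most $1/9$ of its expected gains (Theorem~\ref{thm:dyn}).
\end{itemize}

\textbf{\emph{Notation}}: A vector $y\in\Rset^m$ has blocks $y_i\in\Rset^{m_i}$, and a matrix $M$ has diagonal blocks $M_{ii}$. For a subspace $Z$, let $Z_i=\{y_i\colon y\in Z\}$. The Euclidean norm is $|\cdot|$. A \emph{form} $b$ is a positive semidefinite quadratic form on a subspace $\dom b$, extended by $+\infty$ elsewhere. It is \emph{definite} if it vanishes only at $0$. Forms are lower semicontinuous and are compared pointwise. For a matrix $D\succeq0$, let
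\[
D^\sharp(u)=\sup_h\,\{2h^\top u-h^\top Dh\}.
\]
This is the quadratic form of the inverse of $D$ on its range $\ran D$, and $+\infty$ elsewhere. The map $D\mapsto D^\sharp$ is an order-reversing bijection onto the definite forms, with $h^\top Dh=\max_u\{2h^\top u-D^\sharp(u)\}$.

\section{Physical layer}

This section describes the prosumers, the network and the objective. The prosumers $\mc{V}_I=\{1,\ldots,n\}$ occupy nodes of a connected graph $\mc{G}=(\mc{V},\mc{E})$ and hold a schedule for $N$ periods. All variables are deviations from the schedule, and all values and payments are net of the scheduled prices.

\subsubsection{System model}
Let $y_i$ be the import profile of prosumer $i$ and $w_i$ its net generation. Suppose that a battery with linear dynamics absorbs $y_i+w_i$, at a quadratic cost in power and state of charge. The total cost is then $\frac12(y_i+w_i)^\top C_i(y_i+w_i)$. Setting $d_i=-C_iw_i$ leads to the following description.

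\begin{assumption}[Quadratic values]\label{as:value}
The value of $y_i\in\Rset^{m_i}$ to prosumer $i$, relative to not trading, is
\[
v_i(y_i;d_i)=d_i^\top y_i-\tfrac12y_i^\top C_iy_i,\qquad C_i\succ0 .
\]
The vector $d_i$, which we call the forecast, is private.
\end{assumption}

\subsubsection{Network model}
Let $\mc{B}$ be the edge-node incidence matrix and $\beta_e>0$ the susceptances. In the DC power flow model, angles $\theta$ produce flows $\operatorname{diag}(\beta)\mc{B}\theta$ and imports $-\mc{L}\theta$, where $\mc{L}=\mc{B}^\top\operatorname{diag}(\beta)\mc{B}$. Passive nodes import nothing, and lines that are congested in the schedule keep their flows. These conditions are linear. The congested lines may differ between periods, and the network may be islanded or connected to a utility.

\begin{assumption}[Fixed congestion pattern]\label{as:net}
The feasible trades form a subspace $\Y\subseteq\Rset^m$. The utility incurs the cost $\frac12y^\top Ry$ for energy and losses, where $R\succeq0$. It charges marginal prices, so its bill is $y^\top Ry$.
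\end{assumption}

Limits that are slack in the schedule are not modelled, so the model describes deviations small enough to leave them slack. Both assumptions hold throughout. After replacing $y_i$ by $C_i^{1/2}y_i$, and transforming $d_i$, $\Y$ and $R$ accordingly, we take $C_i=I$.

\subsubsection{Control objective}
The aim is to maximise the gains from trade
\begin{equation}
W(d,y)=d^\top y-\tfrac12y^\top(I+R)y .
\end{equation}
The controller has to elicit $d$, so we compare it with the following class. The designer of a competing mechanism may know $\Y$, $R$ and every $C_i$.

\begin{definition}[Admissible mechanism]\label{def:adm}
A mechanism assigns a trade $y(d)\in\Y$ and payments $p_i(d)$ to each $d$ in a product of open balls centred at $0$. Let $U_i(d)=v_i(y_i(d);d_i)-p_i(d)$. The mechanism is \emph{admissible} if it is
\begin{enumerate}
\item \emph{truthful}: reporting $d_i$ maximises the payoff of $i$, whatever the others report;
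\item \emph{voluntary}: $U_i(d)\ge0$ for all $i$ and $d$;
\item \emph{deficit-free}: $\sum_ip_i(d)\ge y(d)^\top Ry(d)$ for all $d$;
\item \emph{smooth}: $y(\cdot)$ is differentiable at $d=0$.
\end{enumerate}
\end{definition}

No regularity is required of the payments. Smoothness is a real restriction, since it excludes posted prices with rationing~\cite{HR}.

\section{Peer-to-peer framework}

We first state the optimal control problem (OCP) for given pricing policies, and then the game that selects them.

\subsubsection{OCP for the energy system}
Each prosumer submits a policy $\lambda_i$, its declared value for each import profile. The controller solves
\begin{equation}\label{eq:ocp}
\max_{y\in\Y}\ \sum_i\lambda_i(y_i)-\tfrac12y^\top Ry .
\end{equation}
A \emph{quadratic policy} $(a_i,b_i)$ is $\lambda_i(u)=a_i^\top u-\frac12b_i(u)$, where the \emph{curvature} $b_i$ is a definite form. The value $b_i(u)=\infty$ is a refusal to trade $u$. For $b=(b_1,\ldots,b_n)$, define
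\[
q_b(y)=\sum_ib_i(y_i)+y^\top Ry\quad\text{for }y\in\Y,
\]
and $q_b=\infty$ outside $\Y$. Let $M(b)\succeq0$ be the matrix with $M(b)^\sharp=q_b$. For any $q_b$-orthonormal basis $\{z^\nu\}$ of $\dom q_b$,
\begin{equation}\label{eq:basis}
M(b)=\sum_\nu z^\nu(z^\nu)^\top .
\end{equation}
For quadratic policies, the solution of~\eqref{eq:ocp} is $y=M(b)a$, and it satisfies $a^\top y=q_b(y)$.

\subsubsection{Market negotiation}
Let $S_i(u)$ be the optimal value of~\eqref{eq:ocp} with the term $\lambda_i$ removed and $y_i=u$ imposed. The nodal price of $i$ is the marginal cost of its import to everyone else, so it pays $p_i=-\frac{d}{ds}S_i(sy_i)|_{s=1}$. Each prosumer chooses its policy to maximise $v_i-p_i$.

Since $s=1$ maximises $\lambda_i(sy_i)+S_i(sy_i)$, quadratic policies give
\begin{equation}\label{eq:pay}
p_i=a_i^\top y_i-b_i(y_i),\qquad\sum_ip_i=y^\top Ry .
\end{equation}

\subsubsection*{Tractable reformulation}
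The \emph{price impact} of $i$ is the form
\begin{equation}\label{eq:impact}
\Lambda_i(b)(u)=\min_{y\in\Y,\ y_i=u}\Big\{\sum_{j\ne i}b_j(y_j)+y^\top Ry\Big\},
\end{equation}
with $\min\emptyset=\infty$. Define the monotone map
\begin{equation}
T(b)_i=\sq+\Lambda_i(b).
\end{equation}
This is the price impact map of~\cite{MR,AK}, written so as to allow arbitrary constraints and infinite values. Lemma~\ref{lem:reply} shows that it gives a best reply. The negotiation runs as follows.
\begin{enumerate}
\item Each prosumer announces a finite curvature.
\item Repeatedly, some prosumers replace $b_i$ by $T(b)_i$. Everyone does so infinitely often.
\item Each prosumer submits its limiting curvature with $a_i=d_i$, and the controller solves~\eqref{eq:ocp}.
\end{enumerate}
An update uses only the prosumer's own cost and the sensitivity of its own nodal prices.

\section{Convergence and optimality analysis}

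We show that the negotiation converges, identify the trades that survive it, and compare it with all admissible mechanisms. We then let the forecasts change.

\subsection{Negotiation convergence}

\begin{lemma}[Best replies]\label{lem:reply}
Suppose that the others use quadratic policies $(a_j,b_j)$. Then $(d_i,T(b)_i)$ is a best reply of $i$ among all policies, quadratic or not, whatever the $a_j$ are. For every profile $b$,
\begin{equation}\label{eq:block}
(M(b)_{ii})^\sharp=b_i+\Lambda_i(b).
\end{equation}
\end{lemma}

\begin{proof}
The objective in~\eqref{eq:impact} is a form on $\Y$, definite on $\{y_i=0\}$. Split its domain into the part with $y_i=0$ and the orthogonal complement of that part with respect to the form. The second component of $y$ is a linear function of $y_i$. Hence
\[
S_i(u)=S_i(0)-c^\top u-\tfrac12\Lambda_i(b)(u)
\]
for a vector $c$ that does not depend on the policy of $i$. Any policy that results in the import $u$ therefore yields the payoff
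\[
(d_i-c)^\top u-\tfrac12|u|^2-\Lambda_i(b)(u).
\]
For the stated policy, $\lambda_i+S_i$ equals this payoff plus a constant, so the controller maximises it.

For $h\in\Rset^{m_i}$ we have $h^\top M(b)_{ii}h=\max_y\{2h^\top y_i-q_b(y)\}$. Maximising first over the other blocks gives~\eqref{eq:block}.
\end{proof}

If $b=T(b)$, the policies $(d_i,b_i)$ thus form a Nash equilibrium for every $d$. In that case
\begin{equation}\label{eq:fixed}
(M(b)_{ii})^\sharp=2b_i-\sq ,
\end{equation}
and by~\eqref{eq:pay} the payoff of $i$ is $\frac12(M(b)_{ii})^\sharp(y_i)\ge0$. The mechanism $d\mapsto M(b)d$ with payments~\eqref{eq:pay} is therefore admissible. There may be several fixed points, because refusals to trade can sustain one another. The negotiation selects the least one.

\begin{theorem}[Convergence]\label{thm:conv}
The map $T$ has a fixed point $b^*$ such that
\begin{equation}\label{eq:least}
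T(b)\le b\quad\Longrightarrow\quad b^*\le b .
\end{equation}
In every run of the negotiation, the curvatures converge pointwise to $b^*$, and $M(b)$ converges to $M^*=M(b^*)$.
\end{theorem}

\begin{proof}
Let $\ub_i^0=\sq$ and $\ub^{t+1}=T(\ub^t)$. This sequence increases. Each component of its limit $b^*$ is finite on a subspace and quadratic there, so it is a definite form. Monotonicity gives $T(b^*)\ge b^*$.

For the reverse inequality, let $b_i^*(u)<\infty$, and let $y^t$ attain $\Lambda_i(\ub^t)(u)$. These vectors are bounded because $\ub_j^t\ge\sq$. By lower semicontinuity, a limit point $y$ satisfies
\[
|u|^2+\sum_{j\ne i}\ub_j^s(y_j)+y^\top Ry\le b_i^*(u)
\]
for every $s$. Letting $s\to\infty$ gives $T(b^*)\le b^*$. The same argument, applied to the maximisers of $2h^\top y-q_{\ub^t}(y)$, shows that $M(\ub^t)$ decreases to $M^*$.

If $T(b)\le b$, then $b\ge\ub^0$, and by induction $b\ge\ub^t$. This proves~\eqref{eq:least}.

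For a general run we use the sandwich argument for asynchronous iterations~\cite{BT}. Let $\kappa\ge1$ satisfy $b_i^*\le\kappa\sq$ on $\dom b_i^*$ for all $i$. For $s\ge1$,
\[
T(sb^*)_i\le\sq+s\Lambda_i(b^*)\le\big(1+(s-1)(1-\kappa^{-1})\big)b_i^* .
\]
The initial curvatures are finite, hence at most $s_0b^*$ for some $s_0\ge1$. Divide the run into rounds in each of which everyone updates. By induction, at all times after round $t\ge1$,
\[
\ub^{t-1}\le b\le s_tb^*,\qquad s_t=1+(s_0-1)(1-\kappa^{-1})^t .
\]
Consequently $M^*/s_t\preceq M(b)\preceq M(\ub^{t-1})$, and both limits follow.
\end{proof}

Write $q^*=q_{b^*}$. Shrinking $\Y$ increases $T$, so~\eqref{eq:least} also gives
\begin{equation}\label{eq:mono}
\Y'\subseteq\Y\ \Longrightarrow\ b^*(\Y')\ge b^*(\Y),\ \ M^*(\Y')\preceq M^*(\Y).
\end{equation}

\subsection{Surviving trades}

Curvatures may diverge in some directions, so $Z^*=\ran M^*$ can be smaller than $\Y$. For subspaces $Z$, define
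\[
\delta(Z)=2\dim Z-\sum_i\dim Z_i,\qquad\iota(\Y)=\max_{Z\subseteq\Y}\delta(Z).
\]
We call $\iota(\Y)$ the \emph{trading index}. The same dimension count appears in the finiteness criterion for Brascamp--Lieb inequalities with exponents $1/2$~\cite{BCCT}, although the proof below does not use that theory.

\begin{theorem}[Index formula]\label{thm:index}
The subspace $Z^*$ maximises $\delta$ among the subspaces of $\Y$ and is contained in every maximiser. Moreover,
\begin{equation}\label{eq:index}
\tr\big((I+2R)M^*\big)=\iota(\Y).
\end{equation}
\end{theorem}

\begin{proof}
Fix a profile $b$, and put $M=M(b)$ and $Z=\dom q_b$. The forms $b_i$ and $\Lambda_i(b)$ are finite on $Z_i$. Let $B_i$ and $L_i$ be their matrices there. By~\eqref{eq:block}, $M_{ii}$ has range $Z_i$ and acts on it as $(B_i+L_i)^{-1}$. Together with~\eqref{eq:basis}, this gives
\begin{align*}
\dim Z&=\sum_\nu q_b(z^\nu)=\sum_i\tr(B_iM_{ii})+\tr(RM),\\
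\dim Z_i&=\tr\big((B_i+L_i)M_{ii}\big).
\end{align*}
Subtract the sum of the second equations from twice the first to obtain
\begin{equation}\label{eq:trace}
\tr\big((I+2R)M(b)\big)=\delta(Z)+e(b),
\end{equation}
where $e(b)=\sum_i\tr\big((I+L_i-B_i)M_{ii}\big)$.

Denote the left side of~\eqref{eq:index} by $\varphi(\Y)$. Since $e(b^*)=0$, we have $\varphi(\Y)=\delta(Z^*)$.

Now take $b=\ub^t$. For $y\in\Y$ we have $\Lambda_i(b)(y_i)\le q_b(y)$, so induction gives $\dom q_{\ub^t}=\Y$. Also $e(\ub^t)\ge0$, because $T(\ub^t)\ge\ub^t$. Letting $t\to\infty$ in~\eqref{eq:trace} yields $\varphi(\Y)\ge\delta(\Y)$.

This inequality holds for every feasible subspace. Applying it to $Z\subseteq\Y$ and using~\eqref{eq:mono},
\[
\delta(Z)\le\varphi(Z)\le\varphi(\Y)=\delta(Z^*).
\]
If equality holds throughout, then $M^*(Z)=M^*(\Y)$, since $I+2R\succ0$. Hence $Z^*\subseteq Z$.
\end{proof}

In physical coordinates, the surviving trades therefore depend on neither the battery costs nor the tariff $R$. For $R=0$, formula~\eqref{eq:index} has a direct reading. Add up, over all prosumers and periods, the fraction of a local generation deviation that is exported in the same period. The sum is $\dim\Y$ under efficient dispatch, and it is the integer $\iota(\Y)$ after negotiation. At an islanded bus with $n\ge2$ prosumers and one period, these numbers are $n-1$ and $n-2$, which recovers the need for three traders.

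\begin{corollary}\label{cor:index}
\begin{enumerate}
\item If $\Y'\subseteq\Y$ has codimension $c$, then $\iota(\Y)-2c\le\iota(\Y')\le\iota(\Y)$.
\item If $R=0$, $\Y\ne\{0\}$ and $\E dd^\top=I$, the negotiation obtains at least the fraction $\iota(\Y)/\dim\Y$ of the expected gains of efficient dispatch.
\item If $Z^*=\Y$, simultaneous updates from the true curvatures satisfy $\tr(M(\ub^t)-M^*)\le m\log(\kappa)/t$, where $\kappa$ is as in the proof of Theorem~\ref{thm:conv}.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1), use $\delta(Z\cap\Y')\ge\delta(Z)-2c$. For 2), efficient dispatch obtains $\frac12\dim\Y$. Since $M^*\preceq I$, the negotiation obtains $\tr M^*-\frac12\tr\big((M^*)^2\big)\ge\frac12\iota(\Y)$.

For 3), equation~\eqref{eq:trace} gives $\tr(M(\ub^s)-M^*)\le e(\ub^s)$. Let $B_i^s\succeq I$ be the matrix of $\ub_i^s$ on $\Y_i$. There $M(\ub^s)_{ii}=(B_i^s+B_i^{s+1}-I)^{-1}\preceq(B_i^{s+1})^{-1}$. Using $1-x\le-\log x$,
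\[
e(\ub^s)\le\sum_i\big(\log\det B_i^{s+1}-\log\det B_i^s\big).
\]
Sum over $s<t$, and use $B_i^t\preceq\kappa I$ and $M(\ub^t)\preceq M(\ub^s)$.
\end{proof}

\subsection{Optimality among smooth mechanisms}

One might hope to recover the lost trades with a different market. The next theorem rules this out for admissible mechanisms. Its proof constructs from any such mechanism a profile with $T(b)\le b$, to which~\eqref{eq:least} applies. We need one inequality first.

\begin{lemma}\label{lem:98}
For all $d\in\Rset^m$ and $z\in Z^*$,
\begin{equation}\label{eq:98}
W(d,z)+\tfrac12\big(d^\top z-q^*(z)\big)\le\tfrac98W(d,M^*d).
\end{equation}
\end{lemma}

\begin{proof}
Choose a $q^*$-orthonormal basis $\{z^\nu\}$ of $Z^*$ that diagonalises $z^\top(I+R)z$. The diagonal entries $\mu_\nu$ lie in $(0,1]$, since $b_i^*\ge\sq$. Put $c_\nu=d^\top z^\nu$ and $z=\sum x_\nu z^\nu$. By~\eqref{eq:basis}, $W(d,M^*d)=\sum c_\nu^2(1-\mu_\nu/2)$. The left side of~\eqref{eq:98} equals
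\[
\sum_\nu\Big(\tfrac32c_\nu x_\nu-\tfrac12(1+\mu_\nu)x_\nu^2\Big)\le\frac98\sum_\nu\frac{c_\nu^2}{1+\mu_\nu}.
\]
Finally, $1/(1+\mu)\le1-\mu/2$ on $[0,1]$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:opt}
Let an admissible mechanism have trade $y(\cdot)$ with Jacobian $J$ at $0$. Then $\ran J\subseteq Z^*$ and $\frac12(J+J^\top)\preceq M^*$. For every $d\in\Rset^m$,
\[
\lim_{\varepsilon\downarrow0}\frac{W(\varepsilon d,y(\varepsilon d))}{\varepsilon^2}=W(d,Jd)\le\frac98\,W(d,M^*d).
\]
\end{theorem}

\begin{proof}
The mechanism is voluntary and deficit-free, so $y=y(d)$ satisfies
\begin{equation}\label{eq:budget}
0\le\sum_iU_i(d)\le d^\top y-\tfrac12|y|^2-y^\top Ry .
\end{equation}
Thus $|y(d)|\le2|d|$. In particular $y(0)=0$, which gives the stated limit. Also $\ran J\subseteq\Y$.

We bound each payoff from below by the envelope argument of~\cite{MS}. Regard $h_i\in\Rset^{m_i}$ as a vector supported on block $i$. Truthfulness gives
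\[
U_i(d)\ge U_i(d-h_i)+h_i^\top y_i(d-h_i)
\]
whenever both points are in the domain. Fix arbitrary $d$ and $h_i$, and take $\varepsilon$ small. Apply this inequality along $r$ equal steps from $\varepsilon d$ to $\varepsilon(d-h_i)$, and use $U_i\ge0$ at the last point:
\[
U_i(\varepsilon d)\ge\frac{\varepsilon}{r}\sum_{s=1}^rh_i^\top y_i\big(\varepsilon(d-\tfrac srh_i)\big).
\]
Insert these bounds in~\eqref{eq:budget} and divide by $\varepsilon^2$. Let $\varepsilon\to0$ and then $r\to\infty$. With $z=Jd$ and $E_i=\frac12(J_{ii}+J_{ii}^\top)$, the result is
\[
\sum_i\big(h_i^\top z_i-\tfrac12h_i^\top E_ih_i\big)\le d^\top z-\tfrac12|z|^2-z^\top Rz
\]
for all $d,h_1,\ldots,h_n$. The case $d=0$ shows that $E_i\succeq0$. Define the curvatures
\[
b_i=\tfrac12\big(\sq+E_i^\sharp\big).
\]
Taking the supremum over the $h_i$ gives
\begin{equation}\label{eq:ellipse}
q_b(Jd)\le d^\top Jd\qquad\text{for all }d.
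\end{equation}
It follows that
\begin{equation}\label{eq:dom}
d^\top Jd\le2d^\top Jd-q_b(Jd)\le d^\top M(b)d .
\end{equation}
Hence $E_i\preceq M(b)_{ii}$. Since $\sharp$ reverses the order,~\eqref{eq:block} yields
\[
2b_i-\sq=E_i^\sharp\ge b_i+\Lambda_i(b).
\]
On $\dom b_i$ this says that $b_i\ge T(b)_i$, and elsewhere that inequality is trivial. By~\eqref{eq:least}, $b\ge b^*$.

Now $M(b)\preceq M^*$, so~\eqref{eq:dom} gives the matrix inequality. From~\eqref{eq:ellipse} we get $q^*(Jd)\le d^\top Jd$. Thus $Jd\in Z^*$, and Lemma~\ref{lem:98} completes the proof.
\end{proof}

For linear mechanisms no limit is needed. In particular, the negotiated mechanism of a subspace $\Y'\subseteq\Y$ is admissible for $\Y$. The welfare gain from restricting access found in~\cite{AK} is therefore never more than a factor $9/8$.

The theorem also covers a mechanism that may unload congested lines, provided that it repays the lost congestion rent at strictly positive prices. This adds a nonpositive term to the right side of~\eqref{eq:budget}, which forces the unloading to be $O(|d|^2)$. Again $\ran J\subseteq\Y$, and the rest of the proof is unchanged.

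\subsection{Changing forecasts}

Suppose now that forecasts are revised at times $\tau=0,\ldots,N-1$.

\begin{assumption}[Forecast updates]\label{as:mart}
The forecasts $d(\tau)$ form a square integrable martingale for a filtration $(\mc{F}_\tau)$, and the realised value is $d=d(N-1)$.
\end{assumption}

The controller does not know their distribution. Let $\Y^\tau\subseteq\Y$ consist of the trades with no physical import before time $\tau$. Denote by $b^\tau$, $q^\tau$, $M^\tau$ and $Z^\tau$ the outcome of the negotiation on $\Y^\tau$. These subspaces are nested, so~\eqref{eq:mono} gives
\begin{equation}\label{eq:nested}
M^0\succeq M^1\succeq\cdots\succeq M^{N-1}.
\end{equation}
At time $\tau$, prosumer $i$ reports $a_i(\tau)$, which may be any square integrable, $\mc{F}_\tau$-measurable vector. The controller revises its plan and charges according to
\begin{equation}\label{eq:mpc}
\begin{aligned}
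z(\tau)&=M^\tau\big(a(\tau)-a(\tau-1)\big),\\
y(\tau)&=y(\tau-1)+z(\tau),\\
p_i(\tau)&=\big(a_i(\tau)-y_i(\tau-1)\big)^\top z_i(\tau)-b_i^\tau(z_i(\tau)).
\end{aligned}
\end{equation}
All quantities at time $-1$ are zero. The plan stays in $\Y$, and past deliveries are never changed. Merely reopening the market would invite prosumers to split their orders over time~\cite{Vayanos}. The payment in~\eqref{eq:mpc} prevents this by adding the prosumer's last declared marginal value to the nodal price.

\begin{theorem}[Closed loop]\label{thm:dyn}
Under Assumption~\ref{as:mart}, the controller~\eqref{eq:mpc} has the following properties.
\begin{enumerate}
\item Truthful reporting is a Nash equilibrium. In it, expected payoffs are nonnegative and expected payments equal the expected bill.
\item Consider any rule $z(\tau)=J^\tau(a(\tau)-a(\tau-1))$ with $\ran J^\tau\subseteq\Y^\tau$, whose payments are fixed functions of the reports. Suppose that it satisfies 1), possibly with a surplus, for every martingale on a finite probability space. Then its expected gains are at most $9/8$ times those of~\eqref{eq:mpc}.
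\item Replace the forecasts by $\E[d\,|\,\mc{F}'_\tau]$, for a filtration with $\mc{F}'_\tau\supseteq\mc{F}_\tau$. Then the expected gains of~\eqref{eq:mpc} are at least $8/9$ of their previous value.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\xi(\tau)=d(\tau)-d(\tau-1)$.

1) Let everyone except $i$ be truthful. Write $x_\tau=a_i(\tau)-d_i(\tau)$, $D_\tau=M^\tau_{ii}$ and $\bar z_\tau=(M^\tau\xi(\tau))_i$. Then $\bar z_\tau\in\ran D_\tau$ and $z_i(\tau)=\bar z_\tau+D_\tau(x_\tau-x_{\tau-1})$. By~\eqref{eq:fixed}, step $\tau$ adds
\[
(d_i-a_i(\tau))^\top z_i(\tau)+\tfrac12D_\tau^\sharp(z_i(\tau))
\]
to the payoff of $i$. In expectation, $d_i-a_i(\tau)$ may be replaced by $-x_\tau$. Expanding then gives
\[
\tfrac12D_\tau^\sharp(\bar z_\tau)-x_{\tau-1}^\top\bar z_\tau-\tfrac12x_\tau^\top D_\tau x_\tau+\tfrac12x_{\tau-1}^\top D_\tau x_{\tau-1}.
\]
The second term has mean zero. With $D_N=0$, the expected payoff is therefore
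\[
\tfrac12\sum_\tau\E\Big[D_\tau^\sharp(\bar z_\tau)-x_\tau^\top(D_\tau-D_{\tau+1})x_\tau\Big].
\]
By~\eqref{eq:nested} it is maximised at $x=0$, where it is nonnegative.

Under truthful reports, the payments at time $\tau$ sum to
\[
z(\tau)^\top Rz(\tau)+\big(d(\tau-1)-y(\tau-1)\big)^\top z(\tau).
\]
The last term has mean zero, and martingale increments are orthogonal. The expected total is thus $\E y^\top Ry$, where $y=y(N-1)$.

2) Orthogonality also gives, for any square integrable martingale with increments $z(\tau)$ and final value $y$,
\begin{equation}\label{eq:split}
\E W(d,y)=\sum_\tau\E W(\xi(\tau),z(\tau)).
\end{equation}
Fix $\tau\ge1$. For $g\in\Rset^m$, consider forecasts that are zero before $\tau$ and equal to $\pm g$ from then on, where the sign is a fair coin revealed at $\tau$. Define a static mechanism with trade $J^\tau g$ and payments averaged over the two signs. Values and bills are unchanged when forecast and trade both change sign. A false report $g_i'$ corresponds to the adapted reports $\pm g_i'$. The hypothesis therefore makes this mechanism admissible for $\Y^\tau$. For $\tau=0$, use the constant forecast $g$ instead. Theorem~\ref{thm:opt} gives $W(g,J^\tau g)\le\frac98W(g,M^\tau g)$, and~\eqref{eq:split} proves the claim.

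3) Let $y$ be the final plan under the old forecasts, and put $\rho(\tau)=\sum_{\sigma\ge\tau}z(\sigma)\in Z^\tau$. Orthogonality and summation by parts give
\[
\sum_\tau\E q^\tau(z(\tau))=\E q^0(y)+\sum_{\tau\ge1}\E(q^\tau-q^{\tau-1})(\rho(\tau)).
\]
Let $z'(\tau)$ and $\xi'(\tau)$ be the increments of $\E[y\,|\,\mc{F}'_\tau]$ and $\E[d\,|\,\mc{F}'_\tau]$. For $\tau\ge1$, the corresponding tail sum is $\rho'(\tau)=\rho(\tau)-\E[\rho(\tau)\,|\,\mc{F}'_{\tau-1}]\in Z^\tau$. Hence $z'(\tau)\in Z^\tau$ for all $\tau$, and the same identity holds with primes.

The form $q^\tau-q^{\tau-1}$ is positive semidefinite on $Z^\tau$, so subtracting a conditional mean cannot increase its expectation. Thus
\begin{align*}
\sum_\tau\E q^\tau(z'(\tau))&\le\sum_\tau\E q^\tau(z(\tau))\\
&=\E d^\top y=\sum_\tau\E\,\xi'(\tau)^\top z'(\tau).
\end{align*}
Apply~\eqref{eq:98} on $\Y^\tau$ to $(\xi'(\tau),z'(\tau))$, take expectations and sum. By~\eqref{eq:split}, $\E W(d,y)$ is at most $9/8$ times the new expected gains.
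\end{proof}

If the market clears only once, a stronger statement than 3) holds. The payoff $\frac12(M^*_{ii})^\sharp((M^*d)_i)$ is convex in $d$, so by Jensen's inequality better forecasts make no prosumer worse off in expectation.

\section{Evaluation on networks}

We now evaluate the index on meshed networks and show that the factor $9/8$ is best possible. Throughout this section $N=1$ and $m_i=1$.

\subsection{Loop flows}\label{sec:loops}

For $S\subseteq\mc{V}_I$, let $\Y(S)$ be the feasible trades supported on $S$. Call $S$ \emph{idle} if $\Y(S)=\{0\}$.

\begin{proposition}\label{prop:camps}
The index $\iota(\Y)$ is the least number of prosumers whose removal leaves a union of two idle sets. In particular, $M^*=0$ if and only if $\mc{V}_I$ is a union of two idle sets. In that case every admissible mechanism has $y(d)=o(|d|)$.
\end{proposition}

\begin{proof}
Write $\Y$ as the kernel of a matrix. The idle sets are the independent sets of its column matroid, which has rank function $r(S)=|S|-\dim\Y(S)$. If $Z\subseteq\Y$ has support $S$, then
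\[
\delta(Z)\le2\dim\Y(S)-|S|\le\delta(\Y(S)),
\]
and the second inequality holds for every $S$. Hence $\iota(\Y)=\max_S\{|S|-2r(S)\}$.

The matroid union theorem~\cite[Ch.~11]{Oxley} states that the largest union of two independent sets has size $\min_S\{n-|S|+2r(S)\}$. This equals $n-\iota(\Y)$. The remaining claims follow from Theorems~\ref{thm:index} and~\ref{thm:opt}.
\end{proof}

Idle sets can be read from the graph by a standard generic rank argument~\cite{Murota}.

\begin{proposition}\label{prop:trees}
Consider an islanded DC network with at most one prosumer per node, whose congested lines form a forest $F$. For susceptances outside the zero set of a nonzero polynomial, $S$ is idle if and only if $\mc{G}$ has a spanning tree containing $F$ in which every path between two members of $S$ uses a line of $F$.
\end{proposition}

\begin{proof}
Assume $S\ne\emptyset$. Let $\mc{B}_S$ be $\mc{B}$ without the columns in $S$. Form $\mc{B}_F$ by adding the columns of $\mc{B}$ within each component of $(\mc{V},F)$ and deleting one of the resulting columns. Feasible angles are constant on these components. Hence $S$ is idle exactly when $\mc{B}_S^\top\operatorname{diag}(\beta)\mc{B}_F$ has full column rank $|\mc{V}|-|F|-1$.

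By the Cauchy--Binet formula, each minor of this order is a linear combination of distinct monomials $\prod_{e\in A}\beta_e$. The monomial of $A$ occurs in some minor exactly when the rows $A$ are independent in both $\mc{B}_F$ and $\mc{B}_S$. This means that $A\cup F$ is a spanning tree and that $A$ joins no two members of $S$. There are finitely many sets $S$, so a single polynomial suffices.
\end{proof}

In an islanded radial network, congested lines cut the tree into zones, and an idle set has at most one member in each zone. Trade therefore survives as soon as one zone has three prosumers.

Loop flows change this conclusion. Take an islanded feeder
\[
u_H-\cdots-u_1-u_0-u'_0-u'_1-\cdots-u'_H
\]
with a prosumer at each node. Add tie lines $u_ju'_j$ for $1\le j\le H$, and let all susceptances be arbitrary. Suppose that all the ties are congested. If no primed node trades, the current law forces zero flow on the feeder from $u_0$ to $u'_H$. The angles there are equal, and the ties pass the same angle to every $u_j$. Thus the unprimed nodes form an idle set, and by symmetry so do the primed ones.

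By Proposition~\ref{prop:camps}, the negotiation ends with no trade, and no admissible mechanism trades to first order. Yet all $2H+2$ prosumers are joined by uncongested lines, and the feasible trades have dimension $H+1$. If only $c$ ties are congested, then $\delta(\Y)\ge2(H-c)$, and Corollary~\ref{cor:index} gives $\iota(\Y)=2(H-c)$. Opening all the ties restores the index to $2H$.

\subsection{Sharpness of the constant}

\begin{proposition}\label{prop:sharp}
The factor $9/8$ in Theorem~\ref{thm:opt} cannot be reduced, even for radial networks with $R=0$ and linear competing mechanisms.
\end{proposition}

\begin{proof}
Consider first one zone with three prosumers and costs $C=(1,1,\eta^{-2})$, where $\eta>0$. In normalised coordinates its constraint is $y_1+y_2+\eta y_3=0$. This plane has $\delta=1$, and its lines have $\delta\le0$. By Theorem~\ref{thm:index}, $M^*$ has rank two and trace one.

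By symmetry the curvatures are $(K,K,K_3)$, and $f_2=(1,-1,0)/\sqrt2$ is an eigenvector of $M^*$ with eigenvalue $\mu=1/K$. Let $f_1\perp f_2$ be a unit eigenvector with eigenvalue $1-\mu$. The equation $K=1+(K^{-1}+\eta^2/K_3)^{-1}$ and the bound $K_3\ge1$ give $\mu\le\eta$. Set
\[
d=\frac{4f_1}{\sqrt{1-\mu}}+\frac{2f_2}{\sqrt\mu},\qquad z=3\sqrt{1-\mu}\,f_1+3\sqrt\mu\,f_2 .
\]
Then $q^*(z)=d^\top z=18$, and
\[
W(d,z)=27/2,\qquad W(d,M^*d)=12+6\mu .
\]

Now join $H$ copies of the zone in a chain by congested lines, and give each copy the forecast $d$. The negotiation decouples and obtains $12+6\mu$ per zone. As the competitor, take the negotiated mechanism on the subspace $\Y'$ in which the sum of the $H$ zonal trades is a multiple of $z$. It is linear and admissible. Its curvatures $b'$ are the same in every zone, by symmetry.

The subspace $\Y'$ has codimension one, so $\iota(\Y')\ge H-2$ by Corollary~\ref{cor:index}. In each zone, the three diagonal entries of $M^*(\Y')$ therefore sum to at least $1-2/H$. By~\eqref{eq:mono} they are bounded by those of $M^*$, which are positive and sum to one. They thus converge to those of $M^*$ as $H\to\infty$, and~\eqref{eq:fixed} gives $b'\to b^*$.

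The competitor's trade is the unique solution of a symmetric problem, so it is the same in every zone and is a multiple of $z$. The multiplier is $d^\top z/\sum_{i=1}^3b_i'(z_i)$, which tends to one. The ratio of the gains tends to $27/(24+12\mu)$, and this tends to $9/8$ as $\eta\to0$.
\end{proof}

\section{Conclusions and future work}

For quadratic costs and a fixed congestion pattern, best-reply negotiation of pricing policies converges on every network. Its limit bounds the first-order response of every smooth, truthful, voluntary and deficit-free mechanism, and it obtains at least $8/9$ of the leading-order gains of each. A dimension count determines which trades survive, and it shows that loop flows can eliminate trade in a large, connected market. With martingale forecasts, the guarantee holds in expectation against linear rules.

The results do not cover deviations that change the set of congested lines, or comparisons with nonsmooth mechanisms beyond the bound in Corollary~\ref{cor:index}. The closed-loop theorem uses a shrinking horizon, because its proof needs the ordering~\eqref{eq:nested}, and it balances the budget only in expectation. Extending the analysis to changing congestion and to a moving window remains open.

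\end{document}
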